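# Sharp Thresholds and Stable Limits for Polynomial Least Squares with an Unbounded Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper finds how many terms a polynomial regression can have before the least squares estimator, centered at the linear projection, ceases to be asymptotically normal. The regressor has density proportional to $\exp(-|z|^\gamma)$ with $\gamma>1$. For a Gaussian regressor and $K\sim c\log n$ terms, normality holds when $c<1/4$ for every outcome with finite moments of all orders. This constant cannot be raised, even for binary outcomes. We also give the exact constant when the error has only $t$ moments. For regular regression functions, such as a kink or a jump, the threshold is $3/8$. For $3/8<c<1/2$ the estimator has a stable limit with index $1/(1-\sqrt{1-2c})$, and the robust t-ratio is not normal. The failure is caused by the projection error. It occurs although the sample design matrix converges and all leverage values tend to zero.

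## 1 Introduction

This paper locates the point at which asymptotic normality breaks down for projection coefficients in polynomial regression with an unbounded regressor. It also finds the distribution which takes its place.

The question comes from Hansen (2016). His theory combines two features: the regressors may be unbounded, and the central limit theorem is applied to the projection errors rather than the regression errors. For power series he reports a moment bound which grows exponentially in the number of terms $K$, and infers tentatively that $K$ must be kept small. Since his conditions are only sufficient, they leave open whether normality fails, where, and why.

We show that it fails because of the interaction of these two features. Suppose that the regressor is Gaussian, the outcome has moments of all orders, and $K\sim c\log n$. Subject to the conditions of Sections 4 and 5, the results are as follows.

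| Range | Limit distribution |
|---|---|
| $c<1/4$ | Normal for every regression function |
| $1/4<c<3/8$ | Normal for regular regression functions, but not for all bounded ones |
| $3/8<c<1/2$ | Stable with index $1/(1-\sqrt{1-2c})$ for regular regression functions |

Regularity is a condition on the expansion coefficients. Every regression function which is not entire is regular along a subsequence, so the last row applies, for example, to the logit model. We also obtain the exact trade-off between the number of error moments and the number of terms.

Hansen's conditions are the closest earlier result. Unless the approximation error decays geometrically, they cannot hold beyond $c\approx0.139$. The series theory of Newey (1997), Belloni et al. (2015) and Chen and Christensen (2015) uses bounded or trimmed regressors. Chang, Kuchibhotla and Rinaldo (2023) treat projection parameters of growing dimension under an equivalence of $L^q$ and $L^2$ norms. For Hermite polynomials the constant in that equivalence is exponential in the degree (Larsson-Cohn, 2002).

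The probabilistic mechanism is the transition from normal to stable limits in sums of random exponentials, found by Schlather (2001), Bovier, Kurkova and Löwe (2002), and Ben Arous, Bogachev and Molchanov (2005). The limit laws of our t-ratios are those of Logan et al. (1973). They are known to arise in regression with heavy-tailed data; see Egger, Ji and Wang (2026). Here they arise with a Gaussian regressor and a binary outcome. We know of no earlier derivation of these thresholds or limits for series regression.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $C$ is a generic constant, and $\mathbb E[X;A]=\mathbb E[X1_A]$. We write $X_n\preceq Y_n$ if, for every $\varepsilon>0$, $X_n\le n^\varepsilon Y_n$ with probability tending to one. All results also hold along subsequences of sample sizes.

## 2 Polynomial Regression

The observations $(y_i,z_i)$, $i\le n$, are iid from a distribution which does not depend on $n$. The scalar $z_i$ has density proportional to $\exp(-|z|^\gamma)$, where $\gamma>1$. Polynomial regression is invariant to location and scale, so $\gamma=2$ covers every Gaussian regressor. Put $g(z)=\mathbb E(y_i|z_i=z)$, $e_i=y_i-g(z_i)$ and $\sigma^2(z)=\mathbb E(e_i^2|z_i=z)$.

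Let $p_0,p_1,\dots$ be the orthonormal polynomials of $z_i$, with positive leading coefficients. Without loss of generality the regressors are $x_i=x_K(z_i)$, where $x_K=(p_0,\dots,p_{K-1})'$. With $b_k=\mathbb E[y_ip_k(z_i)]$, the projection coefficient is $\beta_K=(b_0,\dots,b_{K-1})'$. Define
$$g_K=x_K'\beta_K,\qquad r_K=g-g_K,\qquad e_{Ki}=e_i+r_K(z_i).$$

For a real linear functional $a$, such as $a(g)=g(z_0)$, set $a_K=(a(p_0),\dots,a(p_{K-1}))'$ and $\theta_K=a_K'\beta_K$. Let $\hat\beta_K$ be the least squares estimator, $\hat e_i$ the residuals, $\hat\theta_K=a_K'\hat\beta_K$ and $\hat Q=n^{-1}\sum x_ix_i'$. The asymptotic variance and its estimator are
$$V_K=\mathbb E\big[(a_K'x_i)^2e_{Ki}^2\big],\qquad \hat V_K=\frac1n\sum_{i=1}^n(a_K'\hat Q^{-1}x_i)^2\hat e_i^2 .$$
We study
$$Z_n=\frac{\sqrt n(\hat\theta_K-\theta_K)}{V_K^{1/2}},\qquad T_n=\frac{\sqrt n(\hat\theta_K-\theta_K)}{\hat V_K^{1/2}}.$$
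Since $\theta_K=a(g)-a(r_K)$, these are the statistics of Theorems 6–8 of Hansen (2016).

## 3 Exponents and Matrix Convergence

The orthonormal polynomials satisfy $zp_k=A_{k+1}p_{k+1}+A_kp_{k-1}$, with $A_0=0$. We use Freud's conjecture, proved by Lubinsky, Mhaskar and Saff (1988). With $B$ the beta function, it states that
$$2A_k\sim(k/c_1)^{1/\gamma},\qquad c_1=1/B(\gamma/2,1/2).\tag{1}$$

For $\xi\in\mathbb C\setminus[-1,1]$, let $\varrho(\xi)$ be the root of $\varrho+1/\varrho=2\xi$ with $|\varrho|>1$. Set $\rho(c)=\varrho((c_1/c)^{1/\gamma})$ for $0<c<c_1$, and $\rho(c)=1$ for $c\ge c_1$. Define
$$\Psi(c)=2\int_0^c\log\rho(s)\,ds,\qquad H(c)=\Psi(c)-c\Psi'(c),\qquad H(0)=0 .$$
On $(0,c_1)$, differentiation gives $H'(c)=(2/\gamma)(1-(c/c_1)^{2/\gamma})^{-1/2}$. Hence $H(c)$ is the Beta$(\gamma/2,1/2)$ distribution function evaluated at $(c/c_1)^{2/\gamma}$. On $[0,c_1]$ both functions increase strictly from 0 to 1, $H$ is strictly convex, and $H\le\Psi$. Both equal 1 beyond $c_1$.

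Define $c_2$ by $H(c_2)=1/2$. Convexity gives $c_1/2<c_2<c_1$. The function $(2\Psi(c)-1)/c$ has derivative $(1-2H(c))/c^2$. Therefore
$$2\Psi(c)-1\le cD,\qquad D=4\log\rho(c_2),\tag{2}$$
with equality only at $c=c_2$.

In the Gaussian case,
$$c_1=\tfrac12,\quad c_2=\tfrac38,\quad D=\log9,\quad H(c)=1-\sqrt{1-2c},\quad \Psi(c)=H(c)+2c\log\frac{1+\sqrt{1-2c}}{\sqrt{2c}} .$$

**Proposition 1.** If $K/\log n\to c<c_1$, then
$$\|\hat Q-I_K\|^2\preceq n^{\Psi(c)-1},\qquad \max_{i\le n}n^{-1}x_i'\hat Q^{-1}x_i\preceq n^{\Psi(c)-1}.$$

Thus for every $c<c_1$ the design matrix converges, and the leverage values vanish, at a polynomial rate.

## 4 Assumptions

Let $(v_k)_{k\ge0}$ be a nonzero real sequence with $|v_k|\le e^{o(k)}$, and put $s_K=|v_{K-1}|+|v_{K-2}|$. Call it *regular* along an infinite set $\mathcal K$ if, for every $\varepsilon>0$, there is a $C$ such that
$$|v_{K-j}|\le Ce^{\varepsilon j}s_K\qquad(1\le j\le K,\ K\in\mathcal K).\tag{3}$$
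A sufficient condition for regularity along all large integers is $s_{K+1}/s_K\to1$. Under (3), $s_K=e^{o(K)}$, and the analytic functions
$$F_K(u)=s_K^{-1}\sum_{j=1}^Kv_{K-j}u^{-j},\qquad |u|>1,$$
are locally uniformly bounded. Every subsequence therefore has a further subsequence which converges locally uniformly. The limit is not identically zero, so it has at most countably many zeros.

We call $a$ regular if $(a(p_k))$ is regular, and $g$ regular if $(b_k)$ is regular. The associated quantities are $s_K^a,F_K^a$ and $s_K^g,F_K^g$.

**Assumption 1.** For some $2<t\le\infty$:

1. $\mathbb E|e_i|^t<\infty$, where $t=\infty$ means that all moments are finite.
2. All moments of $g(z_i)$ are finite.
3. $\sigma^2(z)\ge\underline\sigma^2>0$.
4. $a_K\ne0$, and $a$ is regular along all large integers.

Assumption 1 requires no smoothness of $g$ and allows an unbounded conditional variance. Part 4 holds for evaluation at any point, as shown in Section 6.

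**Assumption 2.** Assumption 1 holds with $t=\infty$, $K/\log n\to c\in(0,\infty)$, and $g$ is regular along the values taken by $K$ for large $n$.

## 5 Distribution Theory

With the inverse of $\Psi$ taken on $[0,c_1]$, define
$$\bar c(t)=\min\{c_1/2,\ \Psi^{-1}(1-2/t)\}.$$

**Theorem 1.** Under Assumption 1, if $\limsup K/\log n<\bar c(t)$, then $Z_n\to_d\mathcal N(0,1)$ and $T_n\to_d\mathcal N(0,1)$.

Theorem 1 covers both fixed and increasing $K$. For a Gaussian regressor, $\bar c(3)\approx0.080$, $\bar c(4)\approx0.139$, $\bar c(6)\approx0.214$, and $\bar c(t)=1/4$ for all $t\ge7.51$.

For comparison, Hansen's Assumption 2.5 requires $\zeta_K^4\delta_K^2(n^{-1}\log2K)^{1-4/q}\to0$. Here $\zeta_K^q\ge\mathbb E\|x_i\|^q$, and $\delta_K$ bounds the approximation error. Lemma 2 below gives $\zeta_K^q\ge n^{q\Psi(c)/2-1-o(1)}$. If $\delta_K=e^{o(K)}$, his condition therefore forces $\Psi(c)\le1/2$, whatever the values of $q$ and $t$. In the Gaussian case Theorem 1 goes beyond this for every $t>4$.

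A regular regression function permits more terms.

**Theorem 2.** Under Assumption 2, $V_K=e^{DK+o(K)}$, and:

1. If $c<c_2$, then $Z_n\to_d\mathcal N(0,1)$ and $T_n\to_d\mathcal N(0,1)$.
2. If $c_2<c<c_1$, then $Z_n\to_p0$. When $a(g)=g(z_0)$, this holds for every $c>c_2$.

In the Gaussian case $V_K$ grows like $9^K$, although $\mathbb Er_K^2(z_i)\to0$. Beyond $c_2$, this variance is generated by values of the regressor too extreme to appear in the sample.

To describe the new limit, let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Given $1<\alpha<2$ and $(w^+,w^-)\ne(0,0)$, let $w_j$ be independent marks equal to $w^+$ or $w^-$ with equal probability. Set
$$S=\lim_{M\to\infty}\Big(\sum_{\Gamma_j\le M}w_j\Gamma_j^{-1/\alpha}-\frac{w^++w^-}2\int_0^Mu^{-1/\alpha}du\Big),\qquad U=\sum_jw_j^2\Gamma_j^{-2/\alpha}.\tag{4}$$
Then $S$ is $\alpha$-stable with mean zero. The ratio $S/\sqrt U$ is the limit of self-normalized sums of centered iid variables attracted to the law of $S$ (Logan et al., 1973; LePage, Woodroofe and Zinn, 1981). It is not standard normal, because such sums have a standard normal limit only in the domain of attraction of the normal law (Giné, Götze and Mason, 1997).

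**Theorem 3.** Suppose that Assumption 2 holds with $c_2<c<c_1$, and that
$$-F_K^a(\pm\rho(c))F_K^g(\pm\rho(c))\to w^\pm,\qquad(w^+,w^-)\ne(0,0).\tag{5}$$
Define $z^*$ by $\mathbb P(|z_i|>z^*)=1/n$, and put $\tau_n=s_K^as_K^g\,p_K(z^*)^2/n$. Then $\tau_n=n^{\Psi(c)-1+o(1)}$ and, with $\alpha=1/H(c)$,
$$\frac{\hat\theta_K-\theta_K}{\tau_n}\to_dS,\qquad T_n\to_d\frac S{\sqrt U}.$$

Along any subsequence on which $F_K^a$ and $F_K^g$ converge, (5) holds for all but countably many $c$.

By Proposition 1, the HC1, HC2 and HC3 corrections leave the limit of $T_n$ unchanged. The regression error plays no part in the failure. When $g=0$ and $t=\infty$, Lemma 6 below gives normality for every $c<c_1$.

Our last theorem shows that the constant in Theorem 1 is exact, for each functional and each $t$.

**Theorem 4.** Fix $t$ and a functional satisfying Assumption 1.4, and let $K=\lfloor c\log n\rfloor$. For all but countably many $c\in(\bar c(t),c_1)$, there is a distribution satisfying Assumption 1 under which neither $Z_n$ nor $T_n$ converges to $\mathcal N(0,1)$. If $c>c_1/2$, the outcome can be taken to be binary.

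Moments of the error therefore buy additional terms only up to a point. In the Gaussian case, a bounded outcome gives no better guarantee than an error with eight moments.

The two thresholds have a common source. The score contains $(a_K'x_K)g_K$, a polynomial of degree about $2K$. In the worst case it needs as many observations as a design matrix with $2K$ terms, which gives $c_1/2$. For regular $g$ it behaves in the tails like $p_K^2$, which gives $c_2$.

## 6 Examples

**Proposition 2.**

1. The functional $a(g)=g(z_0)$ is regular along all large integers.
2. If $\gamma=2$, the same is true of $g(z)=(z-z_1)^d1(z>z_1)$ for every integer $d\ge0$, and of the functional $a(g)=\mathbb E[g(z_i)|z_i>z_1]$.
3. If a square integrable $g$ is not almost everywhere equal to an entire function, it is regular along some infinite set.

**Corollary 1.** Suppose that Assumption 1 holds with $t=\infty$ and that $g$ is not almost everywhere equal to an entire function. Let $K=\lfloor c\log n\rfloor$. For all but countably many $c\in(c_2,c_1)$, the conclusions of Theorem 3 hold along a subsequence.

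In the following example no subsequences or exceptions are needed.

**Corollary 2.** Let $\gamma=2$, $g(z)=|z|$ and $a(g)=g(0)$, and let Assumption 1 hold with $t=\infty$. Suppose $K/\log n\to c$. If $c<3/8$, then $T_n\to_d\mathcal N(0,1)$. If $3/8<c<1/2$, then $T_n\to_dS/\sqrt U$ with $w^\pm=1$ and $\alpha=1/(1-\sqrt{1-2c})$. At any fixed nominal level, the asymptotic coverage of the usual confidence interval for $\theta_K$ tends to zero as $c\uparrow1/2$.

We do not treat the boundary values of $c$, or the behavior of $T_n$ for $c\ge c_1$.

## 7 Polynomial Bounds

Write $N=\log n$ and $L=|z|^\gamma$. Under the law of $z_i$, the density of $L$ is proportional to $L^{1/\gamma-1}e^{-L}$. Since $\gamma>1$, all observations satisfy $L\le N$ with probability tending to one. Put
$$\kappa(z)=\|x_K(z)\|^2,\qquad\psi(z)=a_K'x_K(z)/\|a_K\|.$$
By the Schwarz inequality, every polynomial $P$ of degree less than $K$ satisfies $P^2\le\kappa\,\mathbb EP^2$. In particular $\psi^2\le\kappa$ and $g_K^2\le\kappa\,\mathbb Eg^2$.

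Define $G_c(L)=L\Psi(cN/L)$, with $G_c(0)=0$. Then $0\le G_c(L)\le L$ and $G_c'(L)=H(cN/L)$. If $\Phi$ is a fixed linear combination of such functions, then $\Phi(L)\le L/2$ for $L\ge MN$, where $M$ is a large constant. Splitting the integral at $MN$ gives, for small $\varepsilon$ and large $n$,
$$\mathbb E\,e^{\Phi(L)+\varepsilon(N+L)}\le n^{C\varepsilon}\exp\sup_{L\ge0}\{\Phi(L)-L\}.\tag{6}$$

Let $p_k^{(m)}$ be the associated polynomials. They solve the recurrence with $A_{m+k}$ in place of $A_k$, starting from $p_{-1}^{(m)}=0$ and $p_0^{(m)}=1$. Thus $p_k^{(0)}=p_k$.

The first two lemmas are forms of standard asymptotics; see Mhaskar and Saff (1984) and Kuijlaars and Van Assche (1999). We prove them with the uniformity we need. In both, $N$ may be any sequence tending to infinity, and
$$m/N\to\mu,\qquad(m+k)/N\to\nu<\infty.\tag{7}$$

**Lemma 1.** For every $\varepsilon>0$ there is an $\eta>0$ such that, for large $n$, all $j\le k$, all real $z$, and all real $w$ with $|w|\le\eta N^{1/\gamma}$,
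$$|p_j^{(m)}(z+\mathrm iw)|^2\le\exp\{G_\nu(L)-G_\mu(L)+\varepsilon(N+L)\}.$$

**Proof.** The polynomial is an entry of $\mathsf T_{m+j}\cdots\mathsf T_{m+1}$, where
$$\mathsf T_l=\begin{pmatrix}(z+\mathrm iw)/A_l&-A_{l-1}/A_l\\1&0\end{pmatrix}.$$
Fix a small $\delta>0$, take $\eta\le1$, and put $\bar N=N+L$. For $l\le\delta\bar N$, (1) gives $\|\mathsf T_l\|\le C(\bar N/l)^{1/\gamma}$. These factors contribute at most $\exp\{C\delta\log(1/\delta)\bar N\}$.

For $l>\delta\bar N$, put $\xi_l=\operatorname{sign}(z)(c_1L/l)^{1/\gamma}$. These numbers are bounded, and $\xi_{l+1}-\xi_l=o(1)$ uniformly. By (1), $\mathsf T_l$ is within $C_\delta\eta+o(1)$ of
$$\mathsf T(\xi_l)=\begin{pmatrix}2\xi_l&-1\\1&0\end{pmatrix}.$$
The entries of $\mathsf T(\xi)^r$ are, up to sign, Chebyshev polynomials of the second kind. Hence $\|\mathsf T(\xi_l)^r\|\le2(r+1)\rho(l/L)^r$.

Choose $r$ with $2r+3\le e^{\delta r}$, and then choose $\eta$ small. For large $n$, a product of $r$ consecutive matrices is within 1 of $\mathsf T(\xi_l)^r$, where $l$ is its largest index. As $\rho$ is nonincreasing, its norm is at most $e^{\delta r}\prod\rho(l/L)$, the product being over the block. An incomplete block contributes a constant. Finally,
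$$2\sum_{l=m+1}^{m+k}\log\rho(l/L)\le L\Psi((m+k)/L)-L\Psi(m/L)=G_\nu(L)-G_\mu(L)+o(\bar N).$$
The last step is uniform because $(u,L)\mapsto L\Psi(u/L)$ is continuous on $[0,\infty)^2$ and homogeneous of degree one. Taking $\delta$ small proves the lemma. ∎

**Lemma 2.** Suppose $\mu<\nu$.

1. Let $\zeta=2A_{m+k}\xi$, with $\xi$ in a compact subset of $\mathbb C\setminus[-1,1]$. For each $j$, $p^{(m)}_{k-j}(\zeta)/p^{(m)}_k(\zeta)\to\varrho(\xi)^{-j}$ uniformly. For some $\lambda<1$ and all large $n$, the ratio is bounded by $C\lambda^j$ for all $j\le k$.
2. If $\nu<c_1$ and $L/N\to1$, then $p_k^{(m)}(L^{1/\gamma})>0$ for large $n$, and
$$\frac2N\log p_k^{(m)}(L^{1/\gamma})\to\Psi(\nu)-\Psi(\mu),\qquad2\frac d{dL}\log p_k^{(m)}(L^{1/\gamma})\to H(\nu)-H(\mu).$$

**Proof of Lemma 2.1.** Let $J$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $A_{m+k-1},\dots,A_{m+1}$, all divided by $2A_{m+k}$. By (1), $\|J\|\le1+o(1)$. The recurrence shows that the zeros of $p_k^{(m)}$ are the eigenvalues of $2A_{m+k}J$, and that the ratio is half the $(j,1)$ entry of $(\xi-J)^{-1}$.

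We now argue as in Demko, Moss and Smith (1984). On an interval slightly larger than $[-1,1]$, the function $s\mapsto(\xi-s)^{-1}$ is within $C\lambda^j$ of a polynomial of degree at most $j-2$. The $(j,1)$ entry of that polynomial in $J$ is zero, which gives the bound. Any limit point $(\pi_j)$ of the ratios is a bounded solution of $\pi_{j-1}+\pi_{j+1}=2\xi\pi_j$ with $\pi_0=1$. Hence $\pi_j=\varrho(\xi)^{-j}$. ∎

**Proof of Lemma 2.2.** Since $\nu<c_1$, the point $z=L^{1/\gamma}$ exceeds $2\max_{l\le m+k}A_l$ by a fixed factor. By induction, $p_j^{(m)}(z)\ge p_{j-1}^{(m)}(z)$ for $j\le k$. If $j/N\to s\in(0,\nu-\mu)$, part 1 shows that the ratio of these two terms tends to $\rho(\mu+s)$. Summing logarithms and using Fatou's lemma gives the lower bound in the first limit. Lemma 1 gives the upper bound.

The zeros are real and lie to the left of $z$ by a fixed factor. Thus $v\mapsto(2/N)\log p_k^{(m)}(vN^{1/\gamma})$ is concave near $v=1$. By the first limit, with $v^\gamma N$ in place of $N$, it converges to $v^\gamma\{\Psi(\nu/v^\gamma)-\Psi(\mu/v^\gamma)\}$. Derivatives of concave functions converge locally uniformly when the limit is smooth, which gives the second limit. ∎

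Lemma 2.1, (3) and dominated convergence give the tail formula used below. For a regular sequence and $\zeta=2A_K\xi$,
$$\sum_{k<K}v_kp_k(\zeta)=s_K\,p_K(\zeta)\{F_K(\varrho(\xi))+o(1)\},\tag{8}$$
locally uniformly in $\xi\notin[-1,1]$. If $K/N\to c\in(0,c_1)$, $\zeta=\pm L^{1/\gamma}$ and $L/N\to1$, then $\varrho(\xi)\to\pm\rho(c)$.

**Lemma 3.** Suppose $K/N\to c<\infty$.

1. $\sup_{L\le N}\kappa\preceq n^{\Psi(c)}$.
2. If $r>0$ and $rH(c)<1$, then $\mathbb E[\kappa^r;L>N]\preceq n^{r\Psi(c)-1}$.
3. $\mathbb E\kappa^2\preceq n^{cD}$, and $\mathbb E[\kappa h^2]\preceq1$ for any fixed $h(z_i)$ with all moments finite.

**Proof.** Lemma 1 gives $\kappa\le\exp\{G_c(L)+\varepsilon(N+L)\}$, and part 1 follows. For part 2, use $G_c(L)\le N\Psi(c)+H(c)(L-N)$ and integrate. The bound on $\mathbb E\kappa^2$ follows from (6) and (2). For $1<r\le2$ we have $\sup_L\{rG_c(L)-L\}\le(r-1)MN$, so $\mathbb E\kappa^r\preceq n^{(r-1)M}$. Apply Hölder's inequality and let $r\downarrow1$. ∎

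The next lemma shows that the variance of one regular functional controls the whole score vector. It holds for arbitrary $g$, which is what allows Theorem 1 to reach the exact threshold.

**Lemma 4.** Under Assumption 1, if $K/N\to c<\infty$, then $\mathbb E[\kappa g_K^2]\preceq1+\mathbb E[\psi^2g_K^2]$.

**Proof.** If $c=0$, use $g_K^2\le\kappa\,\mathbb Eg^2$ and Lemma 3.3. Otherwise pass to a subsequence on which $F_K^a\to F$, and fix $\varepsilon>0$.

A complex polynomial $P$ of degree less than $2K$ satisfies $|P(\zeta)|^2\le\|x_{2K}(\zeta)\|^2\,\mathbb E|P|^2$. By Lemma 1 and (6), there is an $\eta>0$ such that, for large $n$ and all such $P$,
$$\mathbb E|P(z_i+\mathrm iw)|^2\le n^\varepsilon\,\mathbb E|P(z_i)|^2,\qquad|w|\le\eta N^{1/\gamma}.\tag{9}$$
Take $w=2A_K\delta$, where $\delta>0$ is small and $F(\varrho(\xi))$ has no zero on the line $\operatorname{Im}\xi=\delta$. Write $\zeta=z_i+\mathrm iw$. Applying (9) with $-w$ to the polynomials $(p_kg_K)(\cdot+\mathrm iw)$ gives
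$$\mathbb E[\kappa g_K^2]\le n^\varepsilon\,\mathbb E\big[\|x_K(\zeta)\|^2|g_K(\zeta)|^2\big].$$
By Lemma 1, the region $L>MN$ contributes at most 1 to the last expectation when $M$ is large. On $L\le MN$, Lemma 2.1 and (8) give
$$\|x_K(\zeta)\|\le C|p_K(\zeta)|\le C|\psi(\zeta)|\,\|a_K\|/s_K^a .$$
Since $\|a_K\|/s_K^a=n^{o(1)}$, a second application of (9), with $P=\psi g_K$, completes the proof. ∎

## 8 Linearization and Variance Estimation

**Proof of Proposition 1.** With probability tending to one, $\hat Q$ equals $\tilde Q=n^{-1}\sum x_ix_i'1(|z_i|^\gamma\le N)$. Bounding the spectral norm by the Frobenius norm, and using Lemma 3 and $\mathbb E\kappa=K$,
$$\mathbb E\|\tilde Q-\mathbb E\tilde Q\|^2\le n^{-1}\mathbb E[\kappa^2;L\le N]\preceq n^{\Psi(c)-1}.$$
Also $\|\mathbb E\tilde Q-I_K\|\le\mathbb E[\kappa;L>N]\preceq n^{\Psi(c)-1}$. This proves the first claim. The second follows from it and Lemma 3.1. ∎

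Define the score $u_i=\psi(z_i)e_{Ki}$. It has mean zero and variance
$$\Omega=V_K/\|a_K\|^2=\mathbb E[\psi^2\sigma^2]+\mathbb E[\psi^2r_K^2]\ge\underline\sigma^2 .$$

**Lemma 5.** Suppose $K/N\to c<c_1$ and $n=O(d_n^2)$. Let $e_{Ki}=e_{1i}+e_{2i}$, where, given the regressors, the $e_{1i}$ are independent with mean zero and variances $\sigma_{1i}^2$. Suppose that for some $0\le\lambda<1-\Psi(c)$,
$$\max_i(e_{1i}^2+\sigma_{1i}^2)\preceq n^\lambda,\qquad\Big\|\sum_ix_ie_{2i}\Big\|^2+\sum_i\|x_i\|^2e_{2i}^2\preceq d_n^2 .$$
Then
$$\frac{n(\hat\theta_K-\theta_K)}{\|a_K\|}=\sum_iu_i+o_p(d_n),\qquad\frac{(n\hat V_K)^{1/2}}{\|a_K\|}=\Big(\sum_iu_i^2\Big)^{1/2}+o_p(d_n).$$

**Proof.** Put $\ell=n^{\Psi(c)-1}$ and $\delta=(\hat Q^{-1}-I_K)a_K/\|a_K\|$, so that $\|\delta\|^2\preceq\ell$. We show that each squared error is $\preceq\ell(n^{1+\lambda}+d_n^2)$. This suffices, since that quantity is smaller than $d_n^2$ by a power of $n$.

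The error in the first expansion is $\delta'\sum x_ie_{1i}+\delta'\sum x_ie_{2i}$. The first term has conditional variance at most $n\|\hat Q\|\|\delta\|^2\max_i\sigma_{1i}^2\preceq\ell n^{1+\lambda}$. The square of the second is $\preceq\ell d_n^2$.

For the second expansion put $\hat\psi_i=\psi(z_i)+\delta'x_i$. Its left side is the Euclidean norm of $(\hat\psi_i\hat e_i)_{i\le n}$, and
$$\hat\psi_i\hat e_i-u_i=\delta'x_ie_{1i}+\delta'x_ie_{2i}-\hat\psi_ix_i'(\hat\beta_K-\beta_K).$$
The sums of squares of the first two terms are $\preceq\ell n^{1+\lambda}$ and $\preceq\ell d_n^2$. For the third, multiply the bounds
$$\sum_i\hat\psi_i^2=O_p(n),\qquad\max_i\|x_i\|^2\preceq n\ell,\qquad\|\hat\beta_K-\beta_K\|^2\preceq n^{-2}(n^{1+\lambda}+d_n^2).$$
The triangle inequality completes the proof. ∎

## 9 Proof of Theorem 1

**Lemma 6.** Let Assumption 1 hold, and let $K/N\to c$ with $\Psi(c)<1-2/t$. Put $R=-\psi g_K$. Then $\mathbb ER^2\preceq\Omega$. If in addition
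$$\sup_{L\le N}R^2=o(n\Omega),\qquad\mathbb E[R^2;L>N]=o(\Omega),\tag{10}$$
then $Z_n$ and $T_n$ converge to $\mathcal N(0,1)$.

**Proof.** If $t=\infty$, replace it by a large finite number. By Lemma 3.3, $\mathbb ER^2\le2\mathbb E[\kappa g^2]+2\Omega\preceq\Omega$. Lemma 4 then gives $\mathbb E[\kappa r_K^2]\preceq\Omega$.

We have $\mathbb E[x_ir_K(z_i)]=0$ and $\max_i\{e_i^2+\sigma^2(z_i)\}=O_p(n^{2/t})$. Hence Lemma 5 applies with $e_{1i}=e_i$, $\lambda=2/t$ and $d_n^2=n\Omega$.

It remains to check Lindeberg's condition for $u_i/\sqrt{n\Omega}$. It gives both the central limit theorem and $\sum u_i^2/(n\Omega)\to_p1$. Since $u_i=\psi(z_i)y_i+R(z_i)$, we may treat the two terms separately, and (10) handles the second. For the first, put $r=t/(t-2)$, so that $rH(c)\le r\Psi(c)<1$. By Lemma 3 and Hölder's inequality,
$$n^{1-t/2}\,\mathbb E[|\psi y_i|^t;L\le N]\preceq n^{1-t(1-\Psi(c))/2},$$
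$$\mathbb E[\psi^2y_i^2;L>N]\le C\,\mathbb E[\kappa^r;L>N]^{1/r}\preceq n^{\Psi(c)-1/r}.$$
Both exponents are negative, and $\Omega\ge\underline\sigma^2$. ∎

**Proof of Theorem 1.** Passing to subsequences, assume $K/N\to c<\bar c(t)$. The polynomial $R$ has degree less than $2K$, so $R^2\le\|x_{2K}\|^2\,\mathbb ER^2$. Since $2c<c_1$, Lemma 3 applied with $2K$ terms gives
$$\sup_{L\le N}R^2\preceq n^{\Psi(2c)}\Omega,\qquad\mathbb E[R^2;L>N]\preceq n^{\Psi(2c)-1}\Omega .$$
As $\Psi(2c)<1$, (10) holds. ∎

## 10 Proofs of Theorems 2 and 3

We state the stable limit in a form which also serves for Theorem 4.

**Lemma 7.** Let Assumption 1 hold with $t=\infty$, let $K/N\to c$, and let (7) hold with $0\le\mu<c\le\nu<c_1$. Define $\alpha$ by
$$2/\alpha=H(c)+H(\nu)-H(\mu),$$
and suppose $\alpha<2$. Suppose that $r_K=h_n-q_n$, where:

1. $\mathbb E[\kappa h_n^2]\preceq1$.
2. For every $\varepsilon>0$ and all large $n$, $q_n^2\le\exp\{G_\nu(L)-G_\mu(L)+\varepsilon(N+L)\}$.
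3. For some $\bar s_n=n^{o(1)}$ and $(w^+,w^-)\neq(0,0)$, the function $R=-\psi q_n$ satisfies
$$\frac{R(\pm L^{1/\gamma})}{\bar s_n\,p_K(L^{1/\gamma})\,p_k^{(m)}(L^{1/\gamma})}\to w^\pm\qquad\text{whenever }L/N\to1.$$

Put $d_n=\bar s_np_K(z^*)p_k^{(m)}(z^*)$. Then $Z_n\to_p0$ and
$$\Big(\frac{n(\hat\theta_K-\theta_K)}{\|a_K\|d_n},\ \frac{n\hat V_K}{\|a_K\|^2d_n^2}\Big)\to_d(S,U).$$

**Proof.** *Step 1: global bounds.* Put $\Phi=G_c+G_\nu-G_\mu$. With $x=N/L$,
$$\Phi'(L)=H(x\nu)+\{H(xc)-H(x\mu)\}.$$
For $L\ge N$ this is at most $H(\nu)+H(c)<2$. In particular $\alpha>1$. For $L\le N$ it is at least 1. Indeed, if $x\nu\ge c_1$, the first term is 1 and the second is nonnegative. If $x\nu<c_1$, both terms increase with $x$ by the convexity of $H$, so $\Phi'(L)\ge2/\alpha>1$. It follows that $\Phi(N)/N$ is a constant greater than 1.

Let $W=\kappa^{1/2}|q_n|\ge|R|$. By Lemma 1 and condition 2, $W^2\le e^{\Phi(L)+\varepsilon(N+L)}$. Integrating, and using the bounds on $\Phi'$,
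$$n\mathbb E[W^2;L\le N]\preceq e^{\Phi(N)},\qquad n\mathbb E[W;L>N]\preceq e^{\Phi(N)/2}.\tag{11}$$
For fixed $\eta>0$, restricting these expectations to $L\le(1-\eta)N$ and $L>(1+\eta)N$, respectively, improves each bound by a power of $n$.

Since $\mathbb E[x_ir_K(z_i)]=0$, the sum $\sum x_ir_K(z_i)$ is the difference of the centered sums of $x_ih_n(z_i)$ and $x_iq_n(z_i)$. Bound the former by its variance. Split the latter at $L=N$ and use (11). Together with the same bounds for the sum of squares, this gives
$$\Big\|\sum_ix_ir_K(z_i)\Big\|^2+\sum_i\|x_i\|^2r_K(z_i)^2\preceq e^{\Phi(N)}.\tag{12}$$
Condition 3 has not been used so far.

*Step 2: reduction to $R$.* Let $L^*=(z^*)^\gamma$, so that $L^*/N\to1$. Lemma 2.2 gives $d_n^2=e^{\Phi(N)+o(N)}$, which exceeds $n$ by a power of $n$. By (12), Lemma 5 applies with $e_{1i}=e_i$ and $\lambda=0$.

The difference $u_i-R(z_i)=\psi(z_i)\{e_i+h_n(z_i)\}$ has second moment $\preceq1$, by Lemma 3.3 and condition 1. As $\mathbb Eu_i=0$, it suffices to prove
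$$\Big(d_n^{-1}\sum_i\{R(z_i)-\mathbb ER\},\ d_n^{-2}\sum_iR(z_i)^2\Big)\to_d(S,U).\tag{13}$$

*Step 3: the extreme observations.* Put $v=L-L^*$. The density of $v$, multiplied by $n$, converges to $e^{-v}$. On $|L-N|\le N/2$ it is at most $Ce^{-v}$. Condition 3 and the derivative in Lemma 2.2 give, locally uniformly in $v$,
$$R(\pm L^{1/\gamma})/d_n\to w^\pm e^{v/\alpha}.$$
Both inputs hold along every sequence with $L/N\to1$. Hence for each $\varepsilon>0$ there is an $\eta>0$ such that, for large $n$,
$$|R|\le Cd_ne^{v/\alpha+\varepsilon|v|}\qquad\text{on }|L-N|\le\eta N .$$
Choose $\varepsilon$ so that $1/2<1/\alpha-\varepsilon$ and $1/\alpha+\varepsilon<1$. Dominated convergence and the improved form of (11) give, for fixed $M$,
$$\frac n{d_n}\mathbb E[R;v>-M]\to\frac{w^++w^-}2\int_{-M}^\infty e^{v/\alpha-v}dv .$$
They also give
$$\lim_{M\to\infty}\limsup_n\frac n{d_n^2}\mathbb E[R^2;v\le-M]=0 .$$

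The sample values of $v$ above $-M$ converge to a Poisson process with intensity $e^{-v}$. The signs of the corresponding $z_i$ are independent and symmetric. With $\Gamma=e^{-v}$, the contribution of this region to (13) therefore converges to (4) truncated at $\Gamma_j\le e^M$. By the last display and the Chebyshev and Markov inequalities, the remaining contribution is negligible as $M\to\infty$. This proves (13).

Finally, $\int_0^\infty e^{2v/\alpha-v}dv=\infty$, so Fatou's lemma gives $n\mathbb ER^2/d_n^2\to\infty$. Hence $n\Omega/d_n^2\to\infty$ and $Z_n\to_p0$. ∎

**Proof of Theorem 2.** Put $R=-\psi g_K$, so that $R^2\le\kappa^2\,\mathbb Eg^2$. By Lemma 3.3, $\mathbb E[\psi^2y_i^2]\preceq1$ and $\Omega\preceq n^{cD}$.

For the lower bound, pass to a subsequence on which $F_K^a$ and $F_K^g$ converge. Choose $c'$ near $c_2$ such that neither limit vanishes at $\rho(c')$. Consider the region $z>0$, $K/c'\le L\le K/c'+1$, which has probability $e^{-K/c'+o(K)}$. There, (8) and Lemma 2.2 give $R^2=e^{2\Psi(c')K/c'+o(K)}$. Letting $c'\to c_2$ and using (2) gives $\mathbb ER^2\ge e^{DK-o(K)}$. Thus $\Omega=e^{DK+o(K)}$. The same holds for $V_K$, since $\|a_K\|=e^{o(K)}$.

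If $c<c_2$, then $2H(c)<1$, and Lemma 3 gives
$$\sup_{L\le N}R^2\preceq n^{2\Psi(c)},\qquad\mathbb E[R^2;L>N]\preceq n^{2\Psi(c)-1}.$$
The inequality in (2) is strict, so (10) holds. Lemma 6 proves part 1.

If $c_2<c<c_1$, apply Step 1 of Lemma 7 with $m=0$, $k=K$, $h_n=g$ and $q_n=g_K$. Together with $\|\sum x_ie_i\|^2\preceq n$, (12) gives $n\|\hat\beta_K-\beta_K\|\preceq n^{\Psi(c)}$. Hence $Z_n^2\preceq n^{2\Psi(c)-1-cD}$, and the exponent is negative.

It remains to treat $c\ge c_1$ when $a(g)=g(z_0)$. The fitted polynomial $\hat g$ satisfies $n^{-1}\sum\hat g(z_i)^2\le n^{-1}\sum y_i^2=O_p(1)$. By Markov's inequality for derivatives of polynomials, $|\hat g|\ge|\hat g(z_0)|/2$ on some subinterval of $[z_0-1,z_0+1]$ of length $1/(2K^2)$. The empirical distribution function has uniform error $O_p(n^{-1/2})$. So with probability tending to one, each such interval contains at least $n/(CK^2)$ observations. Thus $\hat\theta_K=O_p(K)$, while $|\theta_K|\preceq1$. It follows that $Z_n^2\preceq n^{1-cD}$, and $cD\ge c_1D>1$ by (2). ∎

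**Proof of Theorem 3.** Apply Lemma 7 with $m=0$, $k=K$, $h_n=g$ and $q_n=g_K$. Then $1/\alpha=H(c)>1/2$. Condition 1 follows from Lemma 3.3, and condition 2 from Lemma 1. Condition 3 follows from (8) and (5), with $\bar s_n=s_K^as_K^g/\|a_K\|$. The order of $\tau_n=\|a_K\|d_n/n$ is given by Lemma 2.2. ∎

## 11 Proof of Theorem 4

Choose an infinite set $\mathcal K$ along which $F_K^a\to F$. Excluding countably many $c$, assume $F(\rho(c))\ne0$. All sample sizes below are taken from the infinite set of $n$ with $\lfloor c\log n\rfloor\in\mathcal K$.

### 11.1 The case $c>c_1/2$

Set $\mu=\max(c/2,\,c_1-c)$, so that $\mu<c$. Choose $\nu\in(c,c_1)$ so close to $c_1$ that $H(c)+H(\nu)-H(\mu)>1$. Put $m=\lfloor\mu N\rfloor$, $k=\lfloor(\nu-\mu)N\rfloor$ and $q=p_k^{(m)}$. Since $\nu-\mu<c$, we have $k<K$ for large $n$. We construct a bounded function whose projection is, up to a factor $n^{o(1)}$, this associated polynomial.

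*Step 1: an $L^1$ inequality.* We claim that there are constants $1\le C_n=n^{o(1)}$ such that, for all polynomials $P$ of degree less than $K$,
$$\mathbb E|qP|\le C_n\,\mathbb E|P|.\tag{14}$$
Let $M_P=\sup_z|P(z)|e^{-L}$ and $\tilde P(z)=P(2^{-1/\gamma}z)$. A change of variables gives
$$\mathbb E\tilde P^2=C\int P^2e^{-2L}dz\le CM_P\,\mathbb E|P|.$$
Also $P(z)^2\le\kappa(2^{1/\gamma}z)\,\mathbb E\tilde P^2$ and $G_c(2L)=2G_{c/2}(L)$. Lemma 1 therefore gives
$$P(z)^2\le CM_P\,\mathbb E|P|\,\exp\{2G_{c/2}(L)+\varepsilon(N+L)\}.$$
Multiplying by $e^{-2L}$ and taking the supremum shows that $M_P\le n^{C\varepsilon}\mathbb E|P|$. Substitute this back, and apply Lemma 1 to $q$:
$$|qP|\le\mathbb E|P|\,\exp\{\tfrac12G_\nu-\tfrac12G_\mu+G_{c/2}+C\varepsilon(N+L)\}.$$
Since $\mu\ge c/2$, the first three terms in the exponent sum to at most $\frac12(G_\nu+G_\mu)\le L$. Now (6) proves (14).

*Step 2: duality.* Let $\Pi$ denote $L^2$ projection on the polynomials of degree less than $K$. By (14) and the Hahn–Banach theorem in $L^1$, there is a function $\varphi_n$ with
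$$|\varphi_n|\le1,\qquad\Pi\varphi_n=q/C_n .$$
Choose a trigonometric polynomial $\chi_n$ with $|\chi_n|\le1$ and $\mathbb E(\chi_n-\varphi_n)^2\le1/\mathbb E\kappa^2$. To obtain one, approximate $\varphi_n$ by a continuous function of long period and take Fejér means.

*Step 3: a single distribution.* If $h$ is a fixed finite sum of sinusoids, then
$$\mathbb E[\kappa(h-\Pi h)^2]\to0.\tag{15}$$
Indeed, let $P$ be its Taylor polynomial of degree $K-1$. The $L^4$ norm of $h-P$ is at most $C^KK^{K/\gamma}/K!$, which decays faster than any power of $n$ because $\gamma>1$. The left side of (15) is at most $4\,\mathbb E\kappa^2$ times the square of this norm. Lemma 3.3 gives (15).

Choose $\omega_1=1/8$, and then $n_1,\omega_2,n_2,\dots$ in turn. Put $g^{(j)}=1/2+\sum_{l<j}\omega_l\chi_{n_l}$. By (15) we can take $n_j\ge\omega_j^{-j}$ so large that, at $n=n_j$,
$$\mathbb E[\kappa(g^{(j)}-\Pi g^{(j)})^2]\le1 .$$
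Then set $\omega_{j+1}=\frac12\min\{\omega_j,(\mathbb E\kappa^2)^{-1/2}\}$, again at $n=n_j$. Let $y_i$ be binary with conditional mean
$$g=\tfrac12+\sum_j\omega_j\chi_{n_j}\in[\tfrac14,\tfrac34].$$
Assumption 1 holds with $t=\infty$.

At $n=n_j$, write $g=g^{(j)}+\omega_j\varphi_n+\Delta$. By construction $\mathbb E\Delta^2\le4/\mathbb E\kappa^2$, so $\mathbb E[\kappa(\Pi\Delta)^2]\le4$. We have $r_K=h_n-q_n$ with
$$h_n=(g^{(j)}-\Pi g^{(j)})+(g-g^{(j)})-\Pi\Delta,\qquad q_n=\omega_jq/C_n .$$
Thus $\mathbb E[\kappa h_n^2]=O(K)$, which is condition 1 of Lemma 7. Condition 2 follows from Lemma 1. Along a subsequence on which $K+k$ has constant parity, (8) gives condition 3, with
$$\bar s_n=\frac{\omega_js_K^a}{C_n\|a_K\|}=n^{o(1)},\qquad w^+=-F(\rho(c))\ne0 .$$
On this subsequence $Z_n\to_p0$ and $T_n\to_dS/\sqrt U$. ∎

### 11.2 The case $c\le c_1/2$

Here $t<\infty$ and $\Psi(c)>1-2/t$. Choose large sample sizes with $n_j\ge j^t$ and $n_{j+1}\ge n_j^{j+1}$. Let $\mathcal I_j=\{z>0:L^*\le L\le L^*+1\}$, with $L^*$ computed at $n=n_j$. Set $\sigma(z)=n_j^{1/t}/j$ on $\mathcal I_j$, and $\sigma(z)=1$ elsewhere. Let $y_i$ be $\sigma(z_i)$ times an independent random sign. Then $g=0$ and $\mathbb E|y_i|^t\le1+\sum j^{-t}$, so Assumption 1 holds.

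Take $n=n_j$. The number $X$ of observations in $\mathcal I_j$ converges to a nondegenerate Poisson variable. By (8) and Lemma 2.2, on $\mathcal I_j$ the function $|\psi|\sigma$ lies between constant multiples of a number $d_n$ with
$$d_n^2=n^{\Psi(c)+2/t+o(1)} .$$
This exceeds $n$ by a power of $n$. Also $n\Omega\ge d_n^2/C$, and $\kappa\sigma^2\preceq d_n^2$ on $\mathcal I_j$.

Put $e_{2i}=e_i1(z_i\in\mathcal I_j)$ and $e_{1i}=e_i-e_{2i}$. With probability tending to one, no observation lies in a later interval. Hence $\max_i(e_{1i}^2+\sigma_{1i}^2)\preceq1$, and Lemma 5 applies with $\lambda=0$. The $e_{1i}$ contribute $o_p(d_n)$ to both expansions.

It follows that $|T_n|=1+o_p(1)$ on the event $X=1$, and $Z_n=o_p(1)$ on the event $X=0$. Both events have positive limiting probability, which rules out a standard normal limit for either statistic. ∎

## 12 Proofs for the Examples

**Proof of Proposition 2.1.** For $v_k=p_k(z_0)$, the recurrence and (1) give $v_{k+1}=o(1)v_k-(1+o(1))v_{k-1}$. Two consecutive terms never both vanish. Hence $s_{K+1}/s_K\to1$. ∎

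**Proof of Proposition 2.2.** Rescale $z_i$ to be standard normal, with density $\phi$. Integration by parts gives, for $k>d$,
$$b_k=\frac{d!\,\phi(z_1)\,p_{k-d-1}(z_1)}{\sqrt{k(k-1)\cdots(k-d)}}.\tag{16}$$
By part 1, $s_{K+1}/s_K\to1$. The coefficients of the functional are proportional to (16) with $d=0$. ∎

**Proof of Proposition 2.3.** On compact subsets of $\mathbb C$, the matrices $\mathsf T_l$ converge to a rotation, so $|p_k|\le e^{o(k)}$ there. Polynomials are dense in $L^2$ because $z_i$ has exponential moments. If $\limsup|b_k|^{1/k}<1$, then $g=\sum b_kp_k$ would therefore be entire.

Hence $|b_k|e^{k/l}$ is unbounded in $k$ for each integer $l\ge1$. Choose increasing $K_l\ge2$ such that this sequence attains a positive running maximum at $k=K_l-1$. Then $|b_{K_l-j}|\le e^{j/l}|b_{K_l-1}|$ for $1\le j\le K_l$, which gives (3). ∎

**Proof of Corollary 1.** Take the set from Proposition 2.3, and thin it so that $F_K^a$ and $F_K^g$ converge. Then (5) holds for all but countably many $c$, and Theorem 3 applies. ∎

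**Proof of Corollary 2.** Since $|z|=2z1(z>0)-z$, Proposition 2.2 shows that $g$ is regular. The case $c<3/8$ follows from Theorems 1 and 2.

For odd $k$, $b_k=p_k(0)=0$. For even $k$, $p_k(0)/p_{k-2}(0)\to-1$. With (16), this gives
$$F_K^g(u)=-F_K^a(u)+o(1),\qquad F_K^a(u)=\pm\frac{u^{-j}}{1+u^{-2}}+o(1),$$
where $j=1$ for odd $K$ and $j=2$ for even $K$. Along each parity class, (5) therefore holds with $w^+=w^->0$. The ratio $S/\sqrt U$ does not depend on the common value, which proves the limit.

When $w^\pm=1$, $S$ is the sum of $\sum_{\Gamma_j\le1}\Gamma_j^{-1/\alpha}$, the constant $-\alpha/(\alpha-1)$, and a centered term with variance $\alpha/(2-\alpha)$. As $c\uparrow1/2$ we have $\alpha\downarrow1$. The constant diverges, while the other two terms and $U$ remain bounded in probability. Hence $S/\sqrt U\to_p-\infty$. ∎
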